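\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tth}{\tilde\theta}
\newcommand{\tTh}{\widetilde\Theta}

\begin{document}
\title{Sharp backward error exponents for the GSVD computed from rational functions of the Gram matrix}
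\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-sided randomized algorithm of Xu, Shen and Bai reduces a general-form Tikhonov problem to a small matrix pair, whose generalized singular value decomposition (GSVD) is then obtained by diagonalizing a Gram matrix. At working precision $u$, this step can have a backward error of order $u^{1/2}$. We determine how much is gained if the Gram matrix is replaced by rational functions of it of total degree $d$, each known to normwise accuracy $u$. The best exponent of $u$ is $1-1/N_d$, where $N_d=2,3,6,9,18,27,\ldots$. The lower bound holds for all deterministic adaptive methods of this kind, on explicit spectra with $2d+2$ points, whenever $u\le 30^{-N_d}$. For pairs with $n$ columns it is attained, up to a factor $O(d^2n)$, by diagonalizing an average of $d$ Tikhonov filters evaluated through independent, row-wise stable QR factorizations. With parameters fitted to the spectrum, such averages are optimal up to the same factor for every spectrum, down to the level $u$. In this model, degree $(2+o(1))\log_3\ln(1/u)$ is necessary and sufficient for an error of $u$ times a polynomial in $n$ and $d$. The known stable approach through the polar decomposition approximates the square root, which takes degree of order $\ln^2(1/u)$.
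\end{abstract}

\section{Introduction}
Let $A\in\R^{m\times n}$ be the matrix of a discrete ill-posed problem and let $L\in\R^{p\times n}$ be a regularization matrix. We assume that $[A^T,L^T]^T$ has rank $n$, so that $\{A,L\}$ is a Grassmann matrix pair (GMP). The Tikhonov problem
\begin{equation}\label{tik}
\min_{{\bf x}\in\R^n}\ \|A{\bf x}-{\bf b}\|^2+\lambda^2\|L{\bf x}\|^2
\end{equation}
then has a unique solution for each $\lambda>0$, and one GSVD of $\{A,L\}$ gives all these solutions \cite{Hansen}.

For large problems, Xu, Shen and Bai \cite{XSB} compress $A$ from both sides by random sampling. They treat the reduced pair by a fast procedure \cite[Algorithm 4.1]{XSB}, which for a pair $\{A,L\}$ starts from the reduced QR factorization
\begin{equation}\label{qr}
\begin{bmatrix}A\\ L\end{bmatrix}=QR=\begin{bmatrix}Q_1\\ Q_2\end{bmatrix}R,\qquad G=Q_1^TQ_1 .
\end{equation}
It computes an orthogonal eigenvector matrix $S$ of the Gram matrix $G$ and reads the GSVD off from $Q_1S$, $Q_2S$ and $R^{-1}S$. The only spectral computation is one symmetric eigendecomposition of order $n$. The analysis in \cite{XSB} is in exact arithmetic.

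It has been known since the work of Stewart \cite{Stewart} and Van Loan \cite{VL} on the CS decomposition that a right factor $S$ obtained from one block of $Q$ can lose half of the digits. Their algorithms return to the blocks to correct $S$. Sutton \cite{Sutton} bidiagonalizes both blocks simultaneously, and for the ordinary SVD one can form the Gram matrix in higher precision \cite{CMS}. The work closest to ours is that of Gawlik, Nakatsukasa and Sutton \cite{GNS}. They keep the single eigendecomposition, apply it to $(I-G)^{1/2}-G^{1/2}$, and prove backward stability. The square roots come from two polar decompositions, as in the SVD algorithms of \cite{HP,PTKSR}. The fast iterations for the polar decomposition \cite{NBG,NF} evaluate rational approximations that are accurate to the working precision $u$. By Newman's theorem \cite{Newman}, accuracy $O(u)$ for the square root on $[0,1]$ requires degree of order $\ln^2(1/u)$. Thus degree one gives the error $u^{1/2}$, and degree $\ln^2(1/u)$ gives the error $u$. We know of no earlier result on the best error at the degrees in between.

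In this paper we find that error, up to a factor polynomial in the degree and the dimension. We consider methods that compute $S$ from normwise $u$-accurate values of rational functions of $G$ of total degree $d$. Put
\begin{equation}\label{Nd}
N_0=1,\qquad N_1=2,\qquad N_{j+2}=3N_j .
\end{equation}
For $n\ge 2d+2$ and $u\le30^{-N_d}$, we prove that the smallest worst-case backward error of a deterministic method of this kind lies between
\[
\frac1{150}\,u^{1-1/N_d}\qquad\text{and}\qquad C_0\,d^2n\,u^{1-1/N_d},
\]
where $C_0$ is an absolute constant. The lower bound allows the method to know the generalized singular values, to choose its functions adaptively, and to process their values exactly. The upper bound is attained by one eigendecomposition of an average of $d$ Tikhonov filters with fixed parameters. It includes the rounding errors in the filters, provided that their QR factorizations are row-wise backward stable. In particular, the square root need not be approximated at all: the degree needed for backward stability drops from order $\ln^2(1/u)$ to $(2+o(1))\log_3\ln(1/u)$, and the constant $2$ is optimal.

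Both bounds come from one family of intervals. To any two generalized singular values we attach an interval of Tikhonov parameters whose filters separate them. If $d$ parameters meet all the intervals, then their filters suffice. If not, then $d+1$ of the intervals are disjoint, and a Loewner matrix shows that no rational functions of total degree $d$ can do much better. This also gives near-optimality for each individual spectrum.

Section \ref{sec2} collects the matrix inequalities that we need. Section \ref{sec3} defines the model and proves the lower bound. Section \ref{sec4} presents the algorithm and its error analysis. In Section \ref{sec5} we choose the parameters and derive the main results. Examples follow in Section \ref{sec6}, and Section \ref{sec7} concludes.

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $|M|=(M^TM)^{1/2}$, and $\off(M)$ for $M$ with its main diagonal set to zero. Submatrices are written in MATLAB notation. Divided differences of a function $\chi$ are denoted by $\chi[x,y]$ and $\chi[x,y,z]$, with $\chi[x,x]=\chi'(x)$. The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. For $Q$ as in \eqref{qr} we put $\Theta=\arcsin(G^{1/2})$, so that $|Q_1|=\sin\Theta$ and $|Q_2|=\cos\Theta$. The eigenvalues $0\le\theta_1\le\cdots\le\theta_n\le\pi/2$ of $\Theta$ are the \emph{angles} of $Q$, and $\bth=(\theta_1,\ldots,\theta_n)$. The generalized singular values of $\{A,L\}$ are the numbers $\tan\theta_i\in[0,\infty]$. Throughout, $0<u<1$ and $d\ge1$, and $C$ denotes an absolute constant that may change from line to line.

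\section{Preliminaries}\label{sec2}
We begin with some known facts on functions of matrices.

\begin{lemma}\label{lem:fun}
Let $B,B'\in\R^{n\times n}$ be symmetric, with eigenvalues $b_1\le\cdots\le b_n$ and $b_1'\le\cdots\le b_n'$ and with corresponding orthonormal eigenvectors $v_i$ and $v_j'$.
\begin{enumerate}
\item[(a)] The weights $w_{ij}=(v_i^Tv_j')^2$ have sum $n$, and for every real function $\chi$,
\[
\|\chi(B)-\chi(B')\|_F^2=\sum_{i,j}w_{ij}\big(\chi(b_i)-\chi(b_j')\big)^2 .
\]
In particular, $\|\chi(B)-\chi(B')\|_F\le\|B-B'\|_F$ if $\chi$ is $1$-Lipschitz.
\item[(b)] $\sum_i(b_i-b_i')^2\le\|B-B'\|_F^2$.
\item[(c)] $\|\,|M|-|M'|\,\|_F\le\sqrt2\,\|M-M'\|_F$ for any two matrices $M,M'$ of the same size.
\item[(d)] If $B$ is diagonal, $D$ is symmetric and $\chi$ is real analytic on $\R$, then
\[
\big\|\chi(B+D)-\chi(B)-\big(\chi[B_{ii},B_{jj}]D_{ij}\big)_{i,j}\big\|_F\le\tfrac12\sup|\chi''|\;\|D\|_F^2 .
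\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $v_i^T(\chi(B)-\chi(B'))v_j'=(\chi(b_i)-\chi(b_j'))v_i^Tv_j'$. Part (b) is the Hoffman--Wielandt inequality \cite{Bhatia}, and (c) is the Araki--Yamagami inequality \cite{AY}.

For (d) we use the Daleckii--Krein formulas \cite[Section V.3]{Bhatia}. The first derivative of $s\mapsto\chi(B+sD)$ at $0$ has entries $\chi[B_{ii},B_{jj}]D_{ij}$. In an orthonormal eigenbasis of $B+sD$ with eigenvalues $\mu_i$, the second derivative has entries $2\sum_k\chi[\mu_i,\mu_k,\mu_j]D_{ik}D_{kj}$. These are bounded by $\sup|\chi''|\sum_k|D_{ik}||D_{kj}|$, so the second derivative has Frobenius norm at most $\sup|\chi''|\,\|D\|_F^2$. Taylor's formula gives (d).
\end{proof}

The left factors of the GSVD will be recovered by QR factorizations of matrices with sorted columns. This device goes back to \cite{Stewart,VL}. We need it in the following form.

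\begin{lemma}\label{lem:qr}
Let $M=UT\in\R^{m\times n}$, where $U$ is orthogonal and $T$ is upper trapezoidal. Let $\Sigma=\diag(s_1,\ldots,s_n)$ with $s_1\ge\cdots\ge s_n\ge0$. If $\|\,|M|-\Sigma\|_F\le\varepsilon$, then $\|\off(T)\|_F\le2\sqrt n\,\varepsilon$.
\end{lemma}
\begin{proof}
We have $|T|=|M|$. After appending zero rows to $T$, we may assume that $m\ge n$. Then $T=Y|T|$, where $Y$ has orthonormal columns, and $\|T-Y\Sigma\|_F\le\varepsilon$. Fix $j\ge2$. The first $j-1$ rows of $Y$ have squared Frobenius norm at most $j-1$, and its first $j-1$ columns have squared Frobenius norm exactly $j-1$. Removing the common block gives
\[
\|Y(1{:}j-1,j)\|\le\|Y(j{:}m,1{:}j-1)\|_F .
\]
Since the $s_i$ are nonincreasing and $T(j{:}m,1{:}j-1)=0$, we get
\[
s_j\|Y(1{:}j-1,j)\|\le\|(Y\Sigma)(j{:}m,1{:}j-1)\|_F\le\varepsilon .
\]
Hence $\|T(1{:}j-1,j)\|\le2\varepsilon$ for every $j$.
\end{proof}

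\section{A lower bound for rational functions of the Gram matrix}\label{sec3}
We first say how errors are measured and which methods are allowed.

\begin{definition}
The \emph{backward error} $\eta(Q,S)$ of an orthogonal matrix $S\in\R^{n\times n}$ is the least value of $(\|\Delta_1\|_F^2+\|\Delta_2\|_F^2)^{1/2}$ such that each of $(Q_1+\Delta_1)S$ and $(Q_2+\Delta_2)S$ has mutually orthogonal columns.
\end{definition}

Thus $\eta(Q,S)$ is the smallest residual of a GSVD of $\{Q_1,Q_2\}$ with right factor $S$, when the orthogonal left factors and the diagonal factors are chosen in the best way.

\begin{definition}\label{def:method}
A \emph{method of degree $d$} is a deterministic procedure of the following form. It is given $\bth$ and $u$. It selects nonconstant real rational functions $f_1,f_2,\ldots$, finite on the spectrum of $G$, with $\sum_l\deg f_l\le d$. After selecting $f_l$, it receives a symmetric matrix $\widehat H_l$ with
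\begin{equation}\label{oracle}
\|\widehat H_l-f_l(G)\|_F\le u\,\|f_l(G)\|_2 ,
\end{equation}
and later selections may depend on this matrix. Finally, it returns an orthogonal matrix $S$, which may be any function of the matrices received.

We denote by $\cE_d(\bth,u)$ the infimum, over all such methods, of the supremum of $\eta(Q,S)$ over all $Q$ with angles $\bth$ and all answers that satisfy \eqref{oracle}.
\end{definition}

A normwise backward stable eigensolver is allowed an error of the form \eqref{oracle} even if $f_l(G)$ is formed exactly. The procedure of \cite{XSB} corresponds to $d=1$ and $f_1(x)=x$. Algorithms that use $Q_1$ and $Q_2$ in other ways to determine $S$, such as those of \cite{Stewart,VL,Sutton}, are outside the model.

For a pair of angles $P=(\theta,\theta')$ with $0\le\theta<\theta'\le\pi/2$, we write $\alpha=\sin\theta$, $\beta=\cos\theta$, $\gamma=\tan\theta$, and likewise $\alpha',\beta',\gamma'$. We put
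\[
\delta=\delta(P)=\sin(\theta'-\theta),\qquad \sigma=\sin(\theta'+\theta)=\alpha'\beta+\alpha\beta' .
\]
Then $0<\delta\le\alpha'\beta\le\sigma\le1$ and $\sigma\delta=\alpha'^2-\alpha^2$. For $K\ge1$ we define the closed interval
\begin{equation}\label{interval}
I_K(P)=[a,b]\subset[0,\infty],\qquad a=\frac{\alpha^2\alpha'^2}{K\sigma},\qquad b=\frac{K\sigma}{\beta^2\beta'^2}.
\end{equation}
If $0<\theta<\theta'<\pi/2$, then $y=\gamma^2$ and $x=\gamma'^2$ satisfy
\begin{equation}\label{abxy}
ab=xy,\qquad x-y=\frac{b\,\delta}{K},\qquad a\le y<x\le b .
\end{equation}
Here $x\le b$ follows from $K\sigma\ge\alpha'^2\beta^2$, and then $a=xy/b\le y$. The reflection $\theta\mapsto\pi/2-\theta$ preserves $\delta$ and $\sigma$ and replaces $[a,b]$ by $[1/b,1/a]$.

\begin{definition}
A pair $P$ formed from $\theta_1,\ldots,\theta_n$ is \emph{$K$-separated} if $\delta(P)\ge Ku$. We denote by $\nu(K)$ the largest number of $K$-separated pairs whose intervals $I_K(P)$ are pairwise disjoint.
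\end{definition}

The next lemma shows that each of these disjoint intervals costs one unit of degree. The bound on the rank of a Loewner matrix used in its proof is classical \cite{Loewner,AA}.

\begin{lemma}\label{lem:loewner}
Let $K\ge1$, and let $P_0,\ldots,P_k$ be pairs whose intervals $I_{6K}(P_i)$ are pairwise disjoint. Let $f$ be a rational function of degree at most $k$ with $|f|\le1$ at all the points $\alpha_i^2$ and $\alpha_i'^2$. Then for at least one $i$,
\[
|f(\alpha_i'^2)-f(\alpha_i^2)|\le\delta(P_i)/K .
\]
\end{lemma}
\begin{proof}
Suppose that the reverse strict inequality holds for every $i$. After multiplying $f$ by a constant slightly less than one, we also have $|f|<1$ at all the points. These inequalities and the disjointness persist under small changes of the angles. We may therefore assume that no angle equals $0$ or $\pi/2$.

Write $I_K(P_i)=[a_i,b_i]$, and let $x_i,y_i$ be as in \eqref{abxy}. Since $I_{6K}(P_i)=[a_i/6,6b_i]$, we can order the pairs so that $a_{i+1}>36\,b_i$. The function $r(z)=f(z/(1+z))$ has degree at most $k$, and $r(x_i)=f(\alpha_i'^2)$, $r(y_i)=f(\alpha_i^2)$. Consider the Loewner matrix
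\[
\cL_{ij}=\frac{r(x_i)-r(y_j)}{x_i-y_j},\qquad 0\le i,j\le k .
\]
If $r=r_1/r_2$ in lowest terms, then $r_2(x_i)r_2(y_j)\cL_{ij}$ is the value at $(x_i,y_j)$ of
\[
\frac{r_1(x)r_2(y)-r_1(y)r_2(x)}{x-y}.
\]
This is a polynomial of degree at most $k-1$ in each variable. Hence $\cL$ has rank at most $k$ and is singular.

We now show that a diagonal scaling of $\cL$ is strictly diagonally dominant. By \eqref{abxy} and our assumption, $|\cL_{ii}|>1/b_i$. For $i<j$ we have $x_i<y_j/36$ and $y_i<x_j/36$. With $c=72/35$, this gives
\[
|\cL_{ij}|\le\frac{c}{y_j},\qquad|\cL_{ji}|\le\frac{c}{x_j}.
\]
Put $\rho_j=\prod_{l\le j}x_l/y_l$ and $M_{ij}=(b_ib_j\rho_i/\rho_j)^{1/2}\cL_{ij}$. Then $|M_{ii}|>1$. For $i<j$, let $\omega=\prod_{i<l<j}x_l/y_l\ge1$, so that $\rho_j/\rho_i=\omega x_j/y_j$. Using $x_jy_j=a_jb_j$, we obtain
\[
|M_{ij}|\le c\Big(\frac{b_i}{\omega\,a_j}\Big)^{1/2},\qquad |M_{ji}|\le c\Big(\frac{\omega\,b_i}{a_j}\Big)^{1/2}.
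\]
Since $x_l/y_l\le b_l/a_l$, we also have
\[
\frac{\omega\,b_i}{a_j}\le\prod_{l=i}^{j-1}\frac{b_l}{a_{l+1}}\le36^{-(j-i)} .
\]
Thus $|M_{ij}|\le c\,6^{-|i-j|}$ for all $i\ne j$. The moduli of the off-diagonal entries in any row sum to at most $2c/5=144/175<1$. So $M$ is nonsingular, which is a contradiction.
\end{proof}

We also need to know that one right factor cannot serve two rotated inputs. We use the matrix $|Q_1|-|Q_2|$, whose role in the CS decomposition was found in \cite{GNS}.

\begin{lemma}\label{lem:two}
Let $P=(\theta,\theta')$ be a pair of angles of $Q$. Let $J$ be the rotation by $\varphi\in[0,\pi/4]$ in the plane of two corresponding eigenvectors of $\Theta$. Then for every orthogonal $S$,
\[
\max\{\eta(Q,S),\,\eta(QJ^T,S)\}\ge\frac{\delta(P)\sin2\varphi}{4\sqrt2}.
\]
\end{lemma}
\begin{proof}
Write $\eta=\eta(Q,S)$, $\eta'=\eta(QJ^T,S)$ and $T=|Q_1|-|Q_2|$. Let $M_k=(Q_k+\Delta_k)S$, where $\Delta_1,\Delta_2$ attain $\eta$. The matrices $|M_k|$ are diagonal. By Lemma \ref{lem:fun}(c), the matrix $T_0=S(|M_1|-|M_2|)S^T$ satisfies
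\[
\|T-T_0\|_F\le\sqrt2\,(\|\Delta_1\|_F+\|\Delta_2\|_F)\le2\eta .
\]
In the same way, $JTJ^T$ is within $2\eta'$ of a matrix $T_0'$ that is diagonalized by $S$.

The two eigenvalues of $T$ in the plane of rotation are $\tau=\alpha-\beta$ and $\tau'=\alpha'-\beta'$. Since $\cos+\sin\ge1$ on $[0,\pi/2]$, their distance $\omega=\tau'-\tau$ is at least $\theta'-\theta\ge\delta(P)$. The function
\[
\chi(x)=\min\{\max\{x,\tau\},\tau'\}-\tfrac12(\tau+\tau')
\]
is $1$-Lipschitz and bounded by $\omega/2$. Put $B=\chi(T)$, $B'=JBJ^T$, $B_0=\chi(T_0)$ and $B_0'=\chi(T_0')$. The last two matrices commute. In commutator notation we therefore have
\[
[B,B']=[B-B_0,B']+[B_0,B'-B_0'] .
\]
By Lemma \ref{lem:fun}(a), the right-hand side has Frobenius norm at most $2\omega(\eta+\eta')$. On the plane of rotation $B$ has the eigenvalues $\pm\omega/2$, and on its orthogonal complement $B=B'$. A $2\times2$ computation gives $\|[B,B']\|_F=\omega^2\sin2\varphi/\sqrt2$. The claim follows.
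\end{proof}

\begin{theorem}\label{thm:lower}
If $K\ge1$ and $\nu(6K)>d$, then $\cE_d(\bth,u)\ge Ku/5$.
\end{theorem}
\begin{proof}
Choose pairs $P_0,\ldots,P_d$ with $\delta(P_i)\ge6Ku$ and with disjoint intervals $I_{6K}(P_i)$. Run a given method of degree $d$ on some $Q$ with angles $\bth$, and answer each $f_l$ by the exact matrix $f_l(G)$. Let $S$ be the output.

Say that $f_l$ \emph{resolves} $P_i$ if
\[
|f_l(\alpha_i'^2)-f_l(\alpha_i^2)|>\|f_l(G)\|_2\,\delta(P_i)/K .
\]
If $f_l(G)=0$, then $f_l$ resolves no pair. Otherwise Lemma \ref{lem:loewner}, applied to $f_l/\|f_l(G)\|_2$, shows that $f_l$ resolves at most $\deg f_l$ of the pairs. Hence some pair $P$ among them is resolved by none of the $f_l$.

Let $J$ be the rotation of Lemma \ref{lem:two} for this pair, with $\sin\varphi=Ku/(\sqrt2\,\delta(P))\le1/(6\sqrt2)$. The matrix $QJ^T$ has the angles $\bth$ and the Gram matrix $JGJ^T$. For every $l$,
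\[
\|f_l(G)-f_l(JGJ^T)\|_F=\sqrt2\,\sin\varphi\;|f_l(\alpha'^2)-f_l(\alpha^2)|\le u\,\|f_l(JGJ^T)\|_2 .
\]
So the same answers are admissible for $QJ^T$, and they lead to the same output $S$. By Lemma \ref{lem:two}, one of the two backward errors is at least $Ku\cos\varphi/4\ge Ku/5$.
\end{proof}

\section{A GSVD algorithm via Tikhonov filters}\label{sec4}
For $s>0$, let $q_s(x)=x^2/(x^2+s)$ be the Tikhonov filter factor with regularization parameter $\sqrt s$. For $t>0$ we define
\[
h_t(\theta)=\begin{cases} q_t(\sin\theta), & t<1,\\ \sin^2\theta, & t=1,\\ 1-q_{1/t}(\cos\theta), & t>1.\end{cases}
\]
Each $h_t$ is a rational function of $\sin^2\theta$ of degree one. It takes values in $[0,1]$, increases on $[0,\pi/2]$, and satisfies $h_{1/t}(\pi/2-\theta)=1-h_t(\theta)$.

As in the QDWH iteration \cite{NBG}, such functions can be evaluated without forming a Gram matrix. Take an orthonormal basis of the range of $[M^T,\sqrt s\,I]^T$, and let $Z$ consist of its last $n$ rows. Then
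\begin{equation}\label{ZZ}
ZZ^T=s(M^TM+sI)^{-1}=I-q_s(|M|).
\end{equation}
This leads to Algorithm \ref{alg}, in which $H_l=h_{t_l}(\Theta)$ in exact arithmetic. The $d$ evaluations in Step 2 are independent of each other. For $d=1$ and $t_1=1$, the right factor is that of \cite[Algorithm 4.1]{XSB}.

\begin{algorithm}[ht]
\caption{GSVD of a GMP from an average of Tikhonov filters}\label{alg}
{\bf Input:} A GMP $\{A,L\}$ and parameters $t_1,\ldots,t_d>0$.\\
{\bf Output:} Orthogonal matrices $U,V$, matrices $\Sigma_A,\Sigma_L$ with at most one nonzero entry in each row and column, and $W\in\R^{n\times n}$, such that $A\approx U\Sigma_AW$ and $L\approx V\Sigma_LW$.
\begin{algorithmic}[1]
\STATE Compute the reduced QR factorization \eqref{qr}.
\STATE For $l=1,\ldots,d$, put $s_l=\min\{t_l,1/t_l\}$ and form $H_l$ as follows.\\
If $t_l=1$, set $H_l=Q_1^TQ_1$.\\
If $t_l<1$, get $Z_l$ from a QR factorization of $[Q_1^T,\sqrt{s_l}\,I]^T$ and set $H_l=I-Z_lZ_l^T$.\\
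If $t_l>1$, get $Z_l$ from a QR factorization of $[Q_2^T,\sqrt{s_l}\,I]^T$ and set $H_l=Z_lZ_l^T$.
\STATE Compute the eigendecomposition $\frac1d\sum_lH_l=S\Psi S^T$, with nondecreasing eigenvalues.
\STATE Compute the QR factorizations $Q_1S\Pi=UT_1$ and $Q_2S=VT_2$, where the permutation $\Pi$ reverses the order of the columns.
\STATE Set $\Sigma_A=(T_1-\off(T_1))\Pi$, $\ \Sigma_L=T_2-\off(T_2)$ and $W=S^TR$.
\end{algorithmic}
\end{algorithm}

\subsection{Assumptions on the rounding errors}
In the analysis, $R$, $\widehat H_l$, $\Psi$, $T_1$ and $T_2$ are the computed matrices, and $\widehat H_l$ is symmetric. As usual, $Q,S,U,V$ denote matrices with exactly orthonormal columns that lie within $u$ of the computed ones, and $W=S^TR$. The angles are those of this $Q$. We assume the following.
\begin{enumerate}
\item[(R1)] $\|[A^T,L^T]^T-QR\|_F\le u\|R\|_2$.
\item[(R2)] In the Frobenius norm, $\widehat H_l$ is within $u$ of the matrix that Step 2 would produce in exact arithmetic from the block $Q_k+\Delta_l$ in place of $Q_k$. Here $\|\Delta_l\|_F\le u$, and $\Delta_l=0$ if $t_l=1$.
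\item[(R3)] $\|\frac1d\sum_l\widehat H_l-S\Psi S^T\|_F\le u$.
\item[(R4)] $\|Q_1S\Pi-UT_1\|_F\le u$ and $\|Q_2S-VT_2\|_F\le u$.
\end{enumerate}

\begin{remark}\label{rem:round}
For a sufficiently small unit roundoff $u_0$, these assumptions hold with $u=cu_0$, where $c$ depends only on the dimensions and on $d$. For (R1), (R3), (R4) and the case $t_l=1$, this is the standard analysis of matrix products, Householder QR and a backward stable eigensolver \cite{Higham}.

For (R2), use Householder QR with column pivoting and row sorting. Its backward error in each row is at most $cu_0$ times the norm of that row \cite{CH}, \cite[Section 19.4]{Higham}. The computed factor is thus within $O(u_0)$ of an orthonormal basis for the range of a matrix with blocks $Q_k+\Delta'$ and $\sqrt{s_l}\,(I+\Delta'')$. Here $\Delta'$ and $\Delta''$ are $O(u_0)$, uniformly in $s_l$. The matrix with blocks $(Q_k+\Delta')(I+\Delta'')^{-1}$ and $\sqrt{s_l}\,I$ has the same range, so \eqref{ZZ} gives (R2). The constant $c$ contains a row growth factor whose worst-case bound is exponential in $n$. The stability proof for QDWH \cite{NH} uses the same pivoting and has the same factor.
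\end{remark}

Since $0\le h_t\le1$, answers that satisfy \eqref{oracle} also satisfy (R2), with $\Delta_l=0$. With Step 3 done exactly, Algorithm \ref{alg} is then a method of degree $d$. Hence every bound for $\eta(Q,S)$ below is also a bound for $\cE_d(\bth,u)$.

\subsection{Error analysis}
We start with three scalar estimates. The first shows that a parameter in $I_K(P)$ separates the pair $P$, even after the angles are perturbed.

\begin{lemma}\label{lem:filter}
Let $t>0$ and $s=\min\{t,1/t\}$.
\begin{enumerate}
\item[(a)] Let $K\ge1$ and $t\in I_K(P)$, where $P=(\theta,\theta')$. Let $\tth,\tth'\in[0,\pi/2]$ be within $\varepsilon$ of $\theta,\theta'$, respectively, where $4\varepsilon\le\delta(P)$ and $2\varepsilon^2\le s$. Then $h_t[\tth,\tth']\ge1/(160K)$.
\item[(b)] $|q_s''|\le2/s$ and $|h_t''|\le3/s$ on $\R$.
\item[(c)] If $t<1$, then $0\le q_s[\sin\theta,\sin\theta']\le3h_t[\theta,\theta']+1$ for all $\theta,\theta'\in[0,\pi/2]$. If $t>1$, the same holds with cosines in place of sines.
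\end{enumerate}
\end{lemma}
\begin{proof}
By the reflection $\theta\mapsto\pi/2-\theta$, we may assume that $t=s\le1$.

(a) Since $t\in I_K(P)$,
\begin{equation}\label{den}
\frac{(\alpha^2+t\beta^2)(\alpha'^2+t\beta'^2)}{t}
=\frac{\alpha^2\alpha'^2}{t}+\alpha^2\beta'^2+\alpha'^2\beta^2+t\beta^2\beta'^2
\le K\sigma+\sigma^2+K\sigma\le3K\sigma .
\end{equation}
We mark the quantities of the perturbed pair by a tilde. We have $\tth<\tth'$ and $\tilde\sigma\ge\sigma-2\varepsilon\ge\sigma/2$. Moreover,
\[
\tilde\alpha^2+t\le2\alpha^2+2\varepsilon^2+t\le2(\alpha^2+t)\le4(\alpha^2+t\beta^2),
\]
and likewise for the primed angle. For $t<1$ it follows that
\[
h_t(\tth')-h_t(\tth)=\frac{t\,\tilde\sigma\tilde\delta}{(\tilde\alpha^2+t)(\tilde\alpha'^2+t)}\ge\frac{\tilde\delta}{96K}.
\]
For $t=1$ the difference equals $\tilde\sigma\tilde\delta$, and \eqref{den} reads $1\le3K\sigma$, so the same bound holds. Finally, $\tilde\delta\ge\frac2\pi(\tth'-\tth)$ and $48\pi<160$.

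(b) We have $q_s''(x)=2s(s-3x^2)/(x^2+s)^3$, which gives the first bound. Also $0\le xq_s'(x)=2sx^2/(x^2+s)^2\le1/2$. For $t<1$, the second bound follows from
\[
h_t''(\theta)=q_s''(\sin\theta)\cos^2\theta-q_s'(\sin\theta)\sin\theta .
\]
For $t=1$ we have $|h_1''|\le2$.

(c) We have $h_t[\theta,\theta']=q_s[\sin\theta,\sin\theta']\,\sin[\theta,\theta']$. If one of the angles is at most $\pi/4$, then concavity gives $\sin[\theta,\theta']\ge\sin[\pi/4,\pi/2]>1/3$. Otherwise both sines exceed $1/\sqrt2$, and there $q_s'(x)\le1/(2x)<1$.
\end{proof}

The filters are steep, and each of them is evaluated at a different perturbation of $Q$. The next result combines these $d$ perturbations into a single one. It relies on the fact that all the filters are increasing. From now on we write $F=\frac1d\sum_lh_{t_l}$.

\begin{proposition}\label{prop:mixed}
Suppose that $t_1,\ldots,t_d\in[u,1/u]$ and that {\rm(R2)} holds. Then there is a symmetric matrix $\tTh$, with spectrum in $[0,\pi/2]$, such that
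\[
\|\tTh-\Theta\|_F\le5\sqrt d\,u\qquad\text{and}\qquad\Big\|\frac1d\sum_l\widehat H_l-F(\tTh)\Big\|_F\le32\,du .
\]
\end{proposition}
\begin{proof}
We work in a basis in which $\Theta=\diag(\theta_1,\ldots,\theta_n)$. Put $D_l=|Q_k+\Delta_l|-|Q_k|$, where $Q_k$ is the block used for $t_l$. By Lemma \ref{lem:fun}(c), $\|D_l\|_F\le\sqrt2\,u$.

If $t_l<1$, then $\widehat H_l$ is within $u$ of $q_{s_l}(\sin\Theta+D_l)$ by \eqref{ZZ}. By Lemmas \ref{lem:fun}(d) and \ref{lem:filter}(b), the latter matrix is within $2u^2/s_l\le2u$ of
\[
h_{t_l}(\Theta)+\big(q_{s_l}[\sin\theta_i,\sin\theta_j]\,(D_l)_{ij}\big)_{i,j}.
\]
For $t_l>1$ the same holds with cosines and with the opposite sign of the linear term. For $t_l=1$ we have $D_l=0$. Averaging gives
\[
\frac1d\sum_l\widehat H_l=F(\Theta)+X+E_1,\qquad\|E_1\|_F\le3u,
\]
where $X$ is symmetric. By Lemma \ref{lem:filter}(c), and since all $h_{t_l}[\theta_i,\theta_j]$ are nonnegative,
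\[
|X_{ij}|\le3F[\theta_i,\theta_j]\max_l|(D_l)_{ij}|+\frac1d\sum_l|(D_l)_{ij}| .
\]
We can therefore write $X_{ij}=F[\theta_i,\theta_j]D_{ij}+(E_2)_{ij}$, with $D$ and $E_2$ symmetric and
\[
|D_{ij}|\le3\max_l|(D_l)_{ij}|,\qquad|(E_2)_{ij}|\le\frac1d\sum_l|(D_l)_{ij}| .
\]
Then $\|D\|_F^2\le18\,du^2$ and $\|E_2\|_F\le\sqrt2\,u$. Since $|F''|\le3/u$, Lemma \ref{lem:fun}(d) shows that $F(\Theta+D)$ is within $27\,du$ of $F(\Theta)+(F[\theta_i,\theta_j]D_{ij})_{i,j}$. Hence
\[
\Big\|\frac1d\sum_l\widehat H_l-F(\Theta+D)\Big\|_F\le(3+\sqrt2+27d)u\le32\,du .
\]

Finally, let $\chi(x)$ be the distance from $x$ to $\pi\mathbb Z$, and put $\tTh=\chi(\Theta+D)$. The spectrum of $\tTh$ lies in $[0,\pi/2]$. Since $F$ is even and $\pi$-periodic, $F(\tTh)=F(\Theta+D)$. Since $\chi$ is $1$-Lipschitz and $\chi(\Theta)=\Theta$, we have $\|\tTh-\Theta\|_F\le\|D\|_F\le5\sqrt d\,u$.
\end{proof}

We call the quantity
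\[
\mathrm{res}=\left\|\begin{bmatrix}Q_1-U\Sigma_AS^T\\ Q_2-V\Sigma_LS^T\end{bmatrix}\right\|_F
\]
the \emph{residual} of Algorithm \ref{alg}. Clearly $\eta(Q,S)\le\mathrm{res}$. By (R1), the residual also bounds the backward error for the original pair:
\begin{equation}\label{pairerr}
\left\|\begin{bmatrix}A-U\Sigma_AW\\ L-V\Sigma_LW\end{bmatrix}\right\|_F\le(\mathrm{res}+u)\,\|R\|_2 .
\end{equation}

\begin{theorem}\label{thm:upper}
Let $K\ge1$ and $t_1,\ldots,t_d\in[u,1/u]$. Suppose that for every $K$-separated pair $P$, the interval $I_K(P)$ contains one of the $t_l$. Then, under {\rm(R2)--(R4)},
\[
\mathrm{res}\le C_0\,d^2nKu,
\]
where $C_0$ is an absolute constant.
\end{theorem}
\begin{proof}
By (R4),
\begin{equation}\label{resoff}
\mathrm{res}\le2u+\|\off(T_1)\|_F+\|\off(T_2)\|_F .
\end{equation}
Since $\|T_k\|_F\le\sqrt n+u$, this already proves the claim if $u>1/(50d)$. So assume that $u\le1/(50d)$, and put $\varepsilon=5\sqrt d\,u$. Then $2\varepsilon^2\le u\le s_l$ for all $l$.

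Let $\tTh$ be given by Proposition \ref{prop:mixed}, and let $\Lambda=\diag(\tth_1,\ldots,\tth_n)$ contain its eigenvalues in nondecreasing order. By Lemma \ref{lem:fun}(b), $|\tth_i-\theta_i|\le\varepsilon$. We claim that for all $i$ and $j$,
\begin{equation}\label{sep}
|\tth_i-\tth_j|\le160\,dK\,|F(\tth_i)-F(\tth_j)|+\zeta,\qquad\zeta=(2K+42\sqrt d)\,u .
\end{equation}
If $\sin|\theta_i-\theta_j|<\max\{Ku,4\varepsilon\}$, then $|\tth_i-\tth_j|\le\frac\pi2\max\{Ku,4\varepsilon\}+2\varepsilon\le\zeta$. Otherwise the two angles form a $K$-separated pair, and Lemma \ref{lem:filter}(a) applies to one of the $t_l$. The other filters are increasing, so $F[\tth_i,\tth_j]\ge1/(160\,dK)$. This proves \eqref{sep}.

By (R3) and Proposition \ref{prop:mixed}, $\|S\Psi S^T-F(\tTh)\|_F\le33\,du$. The diagonals of $\Psi$ and $F(\Lambda)$ are both nondecreasing, so Lemma \ref{lem:fun}(b) gives $\|\Psi-F(\Lambda)\|_F\le33\,du$. Therefore
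\[
\|F(\tTh)-F(S\Lambda S^T)\|_F\le66\,du .
\]
We apply the identity in Lemma \ref{lem:fun}(a) to $\tTh$ and $S\Lambda S^T$, once with $\chi(x)=x$ and once with $\chi=F$. By \eqref{sep} and Minkowski's inequality,
\[
\|\tTh-S\Lambda S^T\|_F\le160\,dK\cdot66\,du+\sqrt n\,\zeta .
\]
Together with $\|\tTh-\Theta\|_F\le\varepsilon$, this gives $\|S^T\Theta S-\Lambda\|_F\le Cd^2\sqrt n\,Ku$.

Now $|Q_1S|=\sin(S^T\Theta S)$ and $|Q_2S|=\cos(S^T\Theta S)$. By Lemma \ref{lem:fun}(a), (c) and (R4),
\[
\|\,|UT_1|-\Pi(\sin\Lambda)\Pi\|_F\le Cd^2\sqrt n\,Ku,\qquad\|\,|VT_2|-\cos\Lambda\|_F\le Cd^2\sqrt n\,Ku .
\]
Both $\Pi(\sin\Lambda)\Pi$ and $\cos\Lambda$ are diagonal, with nonnegative and nonincreasing entries. Lemma \ref{lem:qr} gives $\|\off(T_k)\|_F\le Cd^2nKu$ for $k=1,2$, and \eqref{resoff} completes the proof.
\end{proof}

\section{Choice of the parameters and optimality}\label{sec5}
In this section, all bounds for Algorithm \ref{alg} are under the assumptions (R1)--(R4).

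\subsection{Given generalized singular values}
We first show that, for every spectrum, Tikhonov filters are nearly as good as arbitrary adaptively chosen rational functions.

\begin{theorem}\label{thm:instance}
For every $\bth$, $u$ and $d$, there are parameters $t_1,\ldots,t_d$, depending only on these data, such that for every $Q$ with angles $\bth$, Algorithm {\rm\ref{alg}} satisfies
\[
\mathrm{res}\le36\,C_0\,d^2n\,\max\{\cE_d(\bth,u),\,u\}.
\]
\end{theorem}
\begin{proof}
Put $K=36\max\{\cE_d(\bth,u)/u,1\}$. If $\nu(K)>d$, then Theorem \ref{thm:lower} gives $\cE_d(\bth,u)\ge Ku/30>\cE_d(\bth,u)$, which is impossible. So $\nu(K)\le d$.

Consider the finitely many intervals $I_K(P)$ of the $K$-separated pairs. Select the smallest right endpoint, delete all intervals that contain it, and repeat. The intervals that supply the selected endpoints are pairwise disjoint. Hence at most $d$ points are selected, and every interval contains one of them.

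Each of these intervals $[a,b]$ meets $[u,1/u]$, because $b\ge\sigma\ge u$ and $a\le1/\sigma\le1/u$. We may therefore move each selected point to the nearest point of $[u,1/u]$, and every interval still contains a selected point. We add copies of the point $1$ to obtain $d$ parameters, and apply Theorem \ref{thm:upper}.
\end{proof}

\subsection{Arbitrary matrix pairs}
In practice the spectrum is unknown. We now give parameters that depend only on $d$ and $u$. With $N_d$ as in \eqref{Nd}, put $\kappa=u^{-1/N_d}>1$. Let $g_0<\cdots<g_d$ and $t_1<\cdots<t_d$ be the elements of the sets
\begin{equation}\label{nodes}
\begin{aligned}
\{g_0,\ldots,g_d\}&=\{\kappa^{\pm(N_j-1)}:\ 0\le j\le d,\ j\equiv d \ (\mathrm{mod}\ 2)\},\\
\{t_1,\ldots,t_d\}&=\{\kappa^{\pm(N_j-2)}:\ 1\le j\le d,\ j\equiv d \ (\mathrm{mod}\ 2)\}.
\end{aligned}
\end{equation}
Note that $g_0=1/g_d=\kappa u$ and that all $t_l$ lie in $[u,1/u]$.

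\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] With the parameters \eqref{nodes}, Algorithm {\rm\ref{alg}} satisfies, for every GMP,
\[
\mathrm{res}\le C_0\,d^2n\,u^{1-1/N_d}.
\]
\item[(b)] Let $u\le30^{-N_d}$. If the generalized singular values include the $2d+2$ numbers $g_i/\sqrt2$ and $\sqrt2\,g_i$, $0\le i\le d$, then
\[
\cE_d(\bth,u)\ge\frac1{150}\,u^{1-1/N_d}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For $g>0$, define the increasing functions
\[
t_+(g)=\kappa g\max\{1,g\}^2,\qquad t_-(g)=1/t_+(1/g).
\]
For $N\ge1$ we have $t_-(\kappa^{N-1})=\kappa^{N-2}$ and $t_+(\kappa^{N-1})=\kappa^{3N-2}$. Also $t_+(1/\kappa)=1=t_-(\kappa)$. By \eqref{Nd} and the symmetry $g\mapsto1/g$, it follows that
\begin{equation}\label{tile}
t_+(g_{l-1})=t_l=t_-(g_l),\qquad l=1,\ldots,d .
\end{equation}
In terms of the generalized singular values, the right endpoint in \eqref{interval} is
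\begin{equation}\label{bgamma}
b=K(\gamma+\gamma')\sqrt{(1+\gamma^2)(1+\gamma'^2)} .
\end{equation}
The same formula, with $\gamma$ and $\gamma'$ replaced by their reciprocals, gives $1/a$.

(a) Take $K=\kappa$, and let $P$ be a $\kappa$-separated pair. Let $g$ be the point of $[\gamma,\gamma']$ nearest to $1$. Since $\kappa u\le\delta\le\alpha'\beta\le\min\{\gamma',1/\gamma\}$, we have $g_0\le g\le g_d$. If $g\le1$, then \eqref{bgamma} gives $b\ge\kappa\gamma'\ge t_+(g)$. If $g>1$, then $g=\gamma$ and $b\ge\kappa\gamma^3=t_+(g)$. By symmetry, $a\le t_-(g)$. Choose $l$ with $g_{l-1}\le g\le g_l$. By \eqref{tile},
\[
a\le t_-(g)\le t_-(g_l)=t_l=t_+(g_{l-1})\le t_+(g)\le b .
\]
Thus $t_l\in I_\kappa(P)$, and Theorem \ref{thm:upper} applies.

(b) Let $P_i$ be the pair with $\gamma=g_i/\sqrt2$ and $\gamma'=\sqrt2\,g_i$. Then $\gamma+\gamma'=3g_i/\sqrt2$ and $(1+\gamma^2)(1+\gamma'^2)\le\frac92\max\{1,g_i\}^4$. By \eqref{bgamma}, the right endpoint of $I_{\kappa/5}(P_i)$ is at most $\frac9{10}t_+(g_i)$. By symmetry, its left endpoint is at least $\frac{10}9t_-(g_i)$. By \eqref{tile}, these $d+1$ intervals are pairwise disjoint. Moreover,
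\[
\delta(P_i)=\frac{\gamma'-\gamma}{\sqrt{(1+\gamma^2)(1+\gamma'^2)}}\ge\frac{\min\{g_i,1/g_i\}}{3}\ge\frac{\kappa u}{3}.
\]
Hence $\nu(\kappa/5)>d$. Since $\kappa\ge30$, Theorem \ref{thm:lower} applies with $K=\kappa/30$.
\end{proof}

Solving these bounds for $d$ gives the degree needed for backward stability.

\begin{corollary}\label{cor:degree}
If $u<1/e$ and $d=2\lceil\log_3\ln(1/u)\rceil$, then Algorithm {\rm\ref{alg}} with the parameters \eqref{nodes} satisfies $\mathrm{res}\le eC_0d^2nu$ for every GMP. Conversely, let $d\ge1$ and $M\ge1$. If $\cE_d(\bth,u)\le Mu$ for all $\bth$ with $n=2d+2$, then
\[
d\ge2\log_3\frac{\ln(1/u)}{\ln(150M)}-1 .
\]
In particular, if $M$ is a fixed polynomial in $n$ and $d$, then $d\ge(2-o(1))\log_3\ln(1/u)$ as $u\to0$.
\end{corollary}
\begin{proof}
In the first statement, $N_d=3^{d/2}\ge\ln(1/u)$, so $\kappa\le e$. In the second, Theorem \ref{thm:main}(b) shows that either $\kappa<30$ or $\kappa\le150M$. In both cases $N_d\ge\ln(1/u)/\ln(150M)$, and we use $N_d\le3^{(d+1)/2}$. For polynomial $M$ we have $\log_3\ln(150M)=o(d)$ as $d\to\infty$, which gives the last statement.
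\end{proof}

If the generalized singular values are bounded, then half of the filters can be omitted. This case includes the standard-form pairs $\{A,I\}$ with $\|A\|_2\le2$.

\begin{corollary}
For angles with $\tan\theta_n\le2$, the sharp exponent is $1-3^{-d}$. More precisely, let $\kappa=u^{-3^{-d}}$. With the parameters $\kappa^{2-3^j}$, $1\le j\le d$, Algorithm {\rm\ref{alg}} satisfies $\mathrm{res}\le2C_0d^2n\,u^{1-3^{-d}}$ for all such angles. If $\kappa\ge30$ and $n\ge2d+2$, then some such angles satisfy $\cE_d(\bth,u)\ge u^{1-3^{-d}}/150$.
\end{corollary}
\begin{proof}
Use \eqref{nodes} with $2d$ in place of $d$, and keep only $g_0,\ldots,g_d=1$ and $t_1,\ldots,t_d=1/\kappa$. The proof of Theorem \ref{thm:main}(b) applies to $P_0,\ldots,P_d$ and gives the lower bound. For the upper bound take $K=2\kappa$. Let $P$ be a $K$-separated pair, and define $g$ as in the proof of Theorem \ref{thm:main}(a). If $g\le1$, that proof gives $t_l\in I_\kappa(P)\subset I_K(P)$ for some $l\le d$. If $1<g\le2$, then $I_K(P)$ contains $[t_-(g)/2,\,t_+(g)]$, and this interval contains $t_d=1/\kappa$.
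\end{proof}

\section{Examples}\label{sec6}
The numbers in this section are values of the formulas above. They are not the results of floating-point experiments.

\begin{example}
Table \ref{tab} lists the first exponents. It also gives the factor $\kappa=u^{-1/N_d}$ for the nominal value $u=2^{-53}$, without the constants of Remark \ref{rem:round} and Theorem \ref{thm:main}. Two independent QR factorizations in Step 2 lower this factor from about $10^8$ to below $500$, and four lower it to below $8$.

For comparison, each of the two polar decompositions in \cite{GNS} takes up to six successive iterations with QDWH \cite{NBG}, or two successive rounds of up to eight factorizations with the Zolotarev iteration \cite{NF}. On the other hand, the algorithm of \cite{GNS} needs only matrix products in place of our Step 4, and its Frobenius-norm error bound has no factor $n$.
\end{example}

\begin{table}[ht]
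\centering
\caption{The sharp exponent for degree $d$}\label{tab}
\begin{tabular}{l|ccccccc}
\hline
$d$ & 1&2&3&4&5&6&7\\
\hline
$1-1/N_d$ & $1/2$&$2/3$&$5/6$&$8/9$&$17/18$&$26/27$&$53/54$\\
QR factorizations in Step 2 & 0&2&2&4&4&6&6\\
$\kappa$ for $u=2^{-53}$ & $9.5\cdot10^7$&$2.1\cdot10^5$&$456$&$59$&$7.7$&$3.9$&$2.0$\\
\hline
\end{tabular}
\end{table}

\begin{example}
For $d=3$ the parameters are $s$, $1$ and $1/s$, with $s=u^{2/3}$. The matrix to be diagonalized is
\[
\tfrac13\Big(G(G+sI)^{-1}+G+s\big((1+s)I-G\big)^{-1}\Big),
\]
and the residual is $O(nu^{5/6})$. For $u\le30^{-6}$, the eight generalized singular values $2^{\pm1/2}g$, with
\[
g\in\{u^{5/6},\ u^{1/6},\ u^{-1/6},\ u^{-5/6}\},
\]
force a worst-case error of at least $u^{5/6}/150$ on every method of degree three.
\end{example}

\begin{example}
The two-sided sampling of \cite{XSB} does not exclude the hard spectra. Let $A=c\sin\Theta$ and $L=c\cos\Theta$, where $\Theta$ has the $2d+2$ angles of Theorem \ref{thm:main}(b). Then $A$ is nonsingular. Fix the tolerance of the range finder and let $c\to\infty$. In exact arithmetic, with probability tending to one, all the diagonal entries that it tests exceed the tolerance. Both sampled bases are then square and orthogonal, so the reduced pair has the same angles as $\{A,L\}$.
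\end{example}

\section{Concluding remarks}\label{sec7}
We have found the best exponent of the backward error for a GSVD whose right factor is computed from normwise accurate rational functions of the Gram matrix. The procedure of Xu, Shen and Bai is the case of degree one. Every two further units of degree divide the exponent of the loss factor by three, and averages of Tikhonov filters attain this rate. Algorithm \ref{alg} can replace the GSVD step of their two-sided method. By \eqref{pairerr}, its factors then form an exact GSVD of one nearby reduced pair, which serves all values of $\lambda$ in \eqref{tik}.

The two bounds differ by a factor $O(d^2n)$, which we have not tried to minimize. The lower bound concerns the degree. For nested evaluations it restricts the degree of the composite function, and it does not determine the least number of factorizations.

\begin{thebibliography}{99}
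\bibitem{AA} A. C. Antoulas and B. D. O. Anderson, On the scalar rational interpolation problem, IMA J. Math. Control Inform., 3 (1986), pp. 61--88.
\bibitem{AY} H. Araki and S. Yamagami, An inequality for Hilbert--Schmidt norm, Comm. Math. Phys., 81 (1981), pp. 89--96.
\bibitem{Bhatia} R. Bhatia, Matrix Analysis, Springer, New York, 1997.
\bibitem{CMS} E. Carson, Y. Ma and M. Shao, Mixed precision thin SVD algorithms based on the Gram matrix, arXiv:2603.11953, 2026.
\bibitem{CH} A. J. Cox and N. J. Higham, Stability of Householder QR factorization for weighted least squares problems, in Numerical Analysis 1997, Pitman Res. Notes Math. 380, Longman, Harlow, 1998, pp. 57--73.
\bibitem{GNS} E. S. Gawlik, Y. Nakatsukasa and B. D. Sutton, A backward stable algorithm for computing the CS decomposition via the polar decomposition, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 1448--1469.
\bibitem{Hansen} P. C. Hansen, Regularization, GSVD and truncated GSVD, BIT, 29 (1989), pp. 491--504.
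\bibitem{Higham} N. J. Higham, Accuracy and Stability of Numerical Algorithms, 2nd ed., SIAM, Philadelphia, 2002.
\bibitem{HP} N. J. Higham and P. Papadimitriou, A new parallel algorithm for computing the singular value decomposition, in Proc. Fifth SIAM Conference on Applied Linear Algebra, SIAM, Philadelphia, 1994, pp. 80--84.
\bibitem{Loewner} K. L\"owner, \"Uber monotone Matrixfunktionen, Math. Z., 38 (1934), pp. 177--216.
\bibitem{NBG} Y. Nakatsukasa, Z. Bai and F. Gygi, Optimizing Halley's iteration for computing the matrix polar decomposition, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2700--2720.
\bibitem{NF} Y. Nakatsukasa and R. W. Freund, Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: The power of Zolotarev's functions, SIAM Rev., 58 (2016), pp. 461--493.
\bibitem{NH} Y. Nakatsukasa and N. J. Higham, Backward stability of iterations for computing the polar decomposition, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 460--479.
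\bibitem{Newman} D. J. Newman, Rational approximation to $|x|$, Michigan Math. J., 11 (1964), pp. 11--14.
\bibitem{PTKSR} U. Parkina, A. Tsyganov, S. Kudriashov, S. Samsonov and M. Rakhuba, Fast differentiable SVD on GPU via polar decomposition, arXiv:2609.32505, 2026.
\bibitem{Stewart} G. W. Stewart, Computing the CS decomposition of a partitioned orthonormal matrix, Numer. Math., 40 (1982), pp. 297--306.
\bibitem{Sutton} B. D. Sutton, Stable computation of the CS decomposition: Simultaneous bidiagonalization, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 1--21.
\bibitem{VL} C. Van Loan, Computing the CS and the generalized singular value decompositions, Numer. Math., 46 (1985), pp. 479--491.
\bibitem{XSB} W. Xu, W. Shen and Z.-J. Bai, Two-sided uniformly randomized GSVD for large-scale discrete ill-posed problems with Tikhonov regularizations, arXiv:2412.07478, 2024.
\end{thebibliography}
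\end{document}
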